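# The Price of a Condition Number Bound in Density Estimation with Logistic Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A logistic Gaussian process can be imputed from finitely many nodes, provided the covariance matrix at the nodes has condition number at most some $\kappa$. We ask what this restriction costs when the nodes are chosen freely. The covariance is isotropic squared exponential, and the true density is positive and continuous on the unit cube. In one dimension we find the least error attainable as the length scale tends to zero, measured by the standard deviation of the log density ratio. It is given by a theta function, is of order $\kappa^{-4}$, and is attained by equispaced nodes for every $\kappa$. In any dimension, a fixed $\kappa$ with nodes in the cube makes the posterior $L_1$ inconsistent, except possibly at densities that the model represents exactly and at some log-quadratic ones. Finally, let $\kappa=n^\nu$ and allow nodes outside the cube. Under mild conditions on the prior, adaptation to all Hölder classes at minimax rates, up to logarithms, is possible in one dimension if and only if $\nu\ge1/8$. For product grids in $d$ dimensions the threshold is $d/8$, whereas $1/6$ suffices for hexagonal nodes in the plane.

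**Keywords and Phrases:** Bayesian nonparametrics, Condition number, Imputation, Posterior consistency, Theta functions.

## 1 Introduction

The logistic Gaussian process of Leonard (1978) and Lenk (1988) has good asymptotic properties. Its posterior is consistent at continuous densities (Tokdar and Ghosh 2007), and with a random length scale it adapts to unknown smoothness (van der Vaart and van Zanten 2009).

Tokdar (2007) made the prior computable by keeping the process at a set of nodes $T$ and imputing it elsewhere. He proved that the approximation becomes exact as the nodes fill the domain. His algorithm, however, must invert the covariance matrix at the nodes. It therefore truncates the inverse length scale $\beta$ from below, at a level $L_T$ fixed by a bound on the condition number, and lets the data select $T$. Finer nodes now force a shorter length scale, and the convergence theorem no longer applies. We ask which densities this truncated prior can reach, and whether a clever choice of nodes removes the restriction.

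The conflict between accuracy and conditioning is an old one. Schaback (1995) bounded the worst case interpolation error in terms of the smallest eigenvalue. That worst case is taken over a function class that changes with $\beta$, so it does not limit the approximation of a fixed density. For equispaced nodes more is known. Gaussian sums have a saturation error (Maz'ya and Schmidt 1996; Boyd 2010), and the condition number can be read from a Toeplitz symbol (Baxter 1994; Boyd and Gildersleeve 2011). Together these give a fourth power law for that one family of nodes.

On the statistical side, Terenin et al. (2024) obtain stability by separating the nodes, and Karvonen and Oates (2026) count ill-conditioning among the reasons to avoid the squared exponential kernel. Adaptive rates for finite rank Gaussian priors are given by de Jonge and van Zanten (2010) and Kim et al. (2026), without a constraint on conditioning. Kim et al. change kernels in their computations because the matrix in their theorem is nearly singular.

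Our contribution is a converse that holds for all node sets. In one dimension it is exact for every value of the bound. It implies that no selection of nodes restores consistency under a fixed bound. It also identifies how fast the bound must grow, and the answer is slow: in one dimension, $n^{1/8}$ is enough for every degree of smoothness.

Section 2 describes the constrained priors. Section 3 gives the error floor and Section 4 its consequences for the posterior. Section 5 contains numerical values and Section 6 a discussion. All proofs are in the Appendix.

## 2 Imputation under a Conditioning Constraint

Let $\mathcal I=[0,1]^d$ and write $f_z=e^z/\int_{\mathcal I}e^z$. Let $W$ be a zero mean Gaussian process with covariance $\tau^2\exp(-\beta^2|s-t|^2)$, where $\beta>0$ is a scalar. For a finite set $T$, put $\Sigma_{\beta,T}=(\exp(-\beta^2|s-t|^2))_{s,t\in T}$. The imputed process $Z=E(W\mid W(t),t\in T)$ is

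$$Z(\cdot)=\sum_{t\in T}a_t\,e^{-\beta^2|\cdot-t|^2},\qquad a\sim N(0,\tau^2\Sigma_{\beta,T}^{-1}).\tag{1}$$

An *imputed prior* is the law of $f_Z$ when $(\tau,\beta,T)$ has some joint distribution. It *obeys the bound* $\kappa$ if the ratio of the extreme eigenvalues of $\Sigma_{\beta,T}$ is almost surely at most $\kappa$.

**Remark** Tokdar (2007, Section 4.1) takes $L_T$ to be the smallest $\beta$ at which the condition number of $\Sigma_{\beta,T}^{-1/2}$ falls below about $10^6$. Increasing $\beta$ multiplies $\Sigma_{\beta,T}$ entrywise by a correlation matrix, which cannot widen the range of its eigenvalues. That truncation therefore enforces the bound $\kappa=10^{12}$.

Let $\mathcal Z_\kappa(\beta)$ be the set of all sums of the form (1), with any real coefficients and any $T\subset\mathcal I$ for which $\Sigma_{\beta,T}$ has condition number at most $\kappa$. The true density $f_0$ is always positive and continuous on $\mathcal I$. Define

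$$D(f_0,f)=\operatorname{Var}_{f_0}\log\frac{f_0}{f},\qquad \Delta_\kappa(\beta)=\inf_{z\in\mathcal Z_\kappa(\beta)}D(f_0,f_z).$$

When the log ratio is uniformly small, $D$ is close to twice the Kullback-Leibler divergence. The number $D(f_0,1)$ is the error of the uniform prior guess.

## 3 The Error Floor

The number of nodes can grow without bound only if $\beta\to\infty$, so we study that limit first.

### 3.1 One Dimension: An Exact Result

Let $\theta_3(q)=\sum_{j\in\mathbb Z}q^{j^2}$ and $\theta_2(q)=\sum_{j\in\mathbb Z}q^{(j+1/2)^2}$. The ratio $\theta_3/\theta_2$ decreases from $\infty$ to $1$ on $(0,1)$.

**Theorem 3.1** *Let $d=1$ and $\kappa>1$. Define $q$ and $\varepsilon(\kappa)$ by*

$$\frac{\theta_3(q)}{\theta_2(q)}=\kappa,\qquad \varepsilon(\kappa)^2=1-\frac1{\theta_3(q^2)}.$$

*Then*

$$\lim_{\beta\to\infty}\Delta_\kappa(\beta)=\varepsilon(\kappa)^2\,D(f_0,1).$$

*The limit is attained by equispaced nodes at distance $\pi/\{\beta\sqrt{\log(1/q)}\}$.*

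A fixed fraction of the initial error thus survives, and the fraction does not depend on $f_0$. In this limit nothing is gained by crowding the nodes where $f_0$ varies quickly. As $\kappa\to\infty$,

$$\varepsilon(\kappa)\sim\sqrt2\,(2\kappa)^{-4}.$$

**Remark** The lower bound is a linear programming argument. Multiplying the coefficients by $e^{i\eta t}$ preserves their Euclidean norm, so the bound $\kappa$ gives linear constraints on the power spectrum of the coefficients, wherever the nodes lie. We construct an exact dual solution by Hermite interpolation of a completely monotone function. This device is borrowed from the work of Cohn and Kumar (2007) on energy minimization.

### 3.2 Higher Dimensions

For a lattice $\Gamma\subset\mathbb R^d$, let $\rho(\Gamma)$ be its covering radius divided by its packing radius.

**Theorem 3.2** *For every lattice $\Gamma$, with $\rho=\rho(\Gamma)$, there are $c,C>0$ such that, for all $\kappa>1$ and all $f_0$,*

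$$c\kappa^{-8}D(f_0,1)\le\liminf_{\beta\to\infty}\Delta_\kappa(\beta)\le\limsup_{\beta\to\infty}\Delta_\kappa(\beta)\le C\kappa^{-8/\rho^2}D(f_0,1).$$

*The upper bound is achieved by nodes on a multiple of the dual lattice. If only product grids $T=T_1\times\cdots\times T_d$ are allowed, both bounds hold with $\kappa^{-8/d}$.*

We have $\rho^2=d$ for the cubic lattice, $4/3$ for the hexagonal lattice and $5/3$ for the body centered cubic lattice. Every dimension has a lattice with $\rho\le3$ (Rogers 1950), and $\rho\le2+o(1)$ is possible as $d\to\infty$ (Butler 1972). The exponent of a product grid therefore tends to zero with the dimension, while that of the best node set does not.

## 4 Consequences for the Posterior

### 4.1 A Fixed Bound

**Theorem 4.1** *Fix $d$ and $\kappa$. Suppose $f_0$ lies in the $L_1$ closure of $\{f_z:z\in\mathcal Z_\kappa(\beta),\ \beta>0\}$. Then $f_0=f_z$, where either $z\in\mathcal Z_\kappa(\beta)$ for some $\beta$, or $z(t)=\lambda|t-t_0|^2$ for some $\lambda\in\mathbb R$ and $t_0\in\mathcal I$.*

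Every other $f_0$ has an $L_1$ neighborhood that receives prior mass zero from all imputed priors that obey the bound and have nodes in $\mathcal I$. The posterior mass of this neighborhood is then zero for every sample. This applies in particular to every $f_0$ that is not real analytic, whatever priors are placed on $\tau$, $\beta$ and $T$.

### 4.2 A Growing Bound

Let $\mathbf y=(y_1,\dots,y_n)$ be a sample from $f_0$, and let $h$ denote Hellinger distance. The prior $\Pi_n$ may now depend on $n$, and its nodes may lie outside $\mathcal I$.

**Theorem 4.2** *Fix $\nu>0$.*

*(a) Let $\Pi_n$ be imputed priors that obey the bound $n^\nu$, use at most $e^n$ nodes, and satisfy $\sup_nE\,e^{s\tau^2}<\infty$ for some $s>0$. For every $\alpha>0$ there are a density $f_0$ with $\log f_0\in C^\alpha(\mathcal I)$ and a constant $c>0$ such that*

$$\Pi_n\{h(f,f_0)\le cn^{-4\nu}\mid\mathbf y\}\to0\quad\text{in probability}.$$

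*If the nodes always form a product grid, $n^{-4\nu}$ may be replaced by $n^{-4\nu/d}$.*

*(b) For every lattice $\Gamma$, with $\rho=\rho(\Gamma)$, there are priors satisfying the conditions of (a) for large $n$, with nodes in $[-1,2]^d$ on multiples of the dual lattice, that have the following property. For every $\alpha>0$ and every $f_0$ with $\log f_0\in C^\alpha(\mathcal I)$, the posterior contracts in Hellinger distance at the rate*

$$\epsilon_n=n^{-4\nu/\rho^2}+n^{-\alpha/(2\alpha+d)}(\log n)^{(d+1)/2}.$$

Call $\nu$ *sufficient* if some priors as in (a) attain $n^{-\alpha/(2\alpha+d)}$, up to logarithmic factors, for all $\alpha$. Theorem 4.2 gives the following.

- For $d=1$, $\nu$ is sufficient if and only if $\nu\ge1/8$.
- For product grids, $\nu$ is sufficient if and only if $\nu\ge d/8$.
- For unrestricted nodes, $\nu\ge1/8$ is necessary. The value $1/6$ is sufficient in the plane, $5/24$ in three dimensions, and $9/8$ in every dimension.

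## 5 An Example

Classical theta identities give

$$\varepsilon(\kappa)^2=1-\left\{\frac{2\,\mathrm{AGM}(1,k')}{1+k'}\right\}^{1/2},\qquad k'=\sqrt{1-\kappa^{-4}},$$

where AGM is the arithmetic-geometric mean. Some values follow.

| $\kappa$ | Optimal spacing $\times\ \beta$ | $\varepsilon(\kappa)$ |
|---|---|---|
| $2$ | $1.34$ | $5.7\times10^{-3}$ |
| $10$ | $0.91$ | $8.8\times10^{-6}$ |
| $100$ | $0.68$ | $8.8\times10^{-10}$ |
| $10^{12}$ | $0.30$ | $8.8\times10^{-50}$ |

With $\kappa=10^{12}$ the univariate floor is far too small to be observed. The practical message is in the first rows: a condition number of ten already brings the floor below $10^{-5}$.

## 6 Discussion

A fixed bound on the condition number destroys consistency, and no choice of nodes repairs it. A slowly growing bound costs nothing in the rate of contraction, apart from logarithms. Changing the pattern of the nodes cannot lower the floor in one dimension, but it improves the exponent in the plane and beyond.

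Several questions remain. For unrestricted nodes and $d\ge2$, our upper and lower exponents do not match. Theorem 4.2(b) uses nodes outside $\mathcal I$, and we do not know whether the same exponent suffices without them. Theorem 4.1 concerns posterior draws; the posterior mean might average their errors away. We have not treated coordinatewise length scales or the parametric transformations of Tokdar (2007). Finally, the results concern methods that keep $\Sigma_{\beta,T}$ well conditioned, and do not apply to methods that avoid this matrix by a change of basis (Fasshauer and McCourt 2012).

## Appendix: Proofs

We work mostly in the variable $x=\beta t$. A *$\kappa$-sum* is a finite sum $z(x)=\sum_ja_je^{-|x-x_j|^2}$ on $\mathbb R^d$ whose matrix $\Sigma=(e^{-|x_i-x_j|^2})$ has condition number at most $\kappa$. Since $\Sigma$ has unit diagonal, its eigenvalues lie in $[1/\kappa,\kappa]$. Its $2\times2$ submatrices then show that

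$$|x_i-x_j|\ge\kappa^{-1/2}\quad(i\ne j),\qquad\text{and hence}\qquad \sum_je^{-|x-x_j|^2/2}\le C_d\,\kappa^{d/2}.\tag{2}$$

Unnumbered constants $c,C$ may change from line to line.

### A.1 A Local Inequality

Let $p_\delta$ be the probability density proportional to $e^{-2\delta|x|^2}$. Let $e_d(\kappa,\delta)\in[0,1]$ be the largest constant such that

$$\int\{z(x)-b\}^2p_\delta(x-x_0)\,dx\ge e_d(\kappa,\delta)\,b^2\tag{3}$$

for all $\kappa$-sums $z$, all $x_0\in\mathbb R^d$ and all $b\in\mathbb R$. Put

$$N(\xi)=e^{-|\xi|^2/4},\qquad E_\delta(\xi)=e^{-(1+\delta)|\xi|^2/2},\qquad G(s)=\frac{s}{1+s}.$$

Call $F$ *balanced* if $F=N*(\mu_+-\mu_-)$ for finite positive measures whose total masses satisfy $|\mu_+|\ge\kappa|\mu_-|$.

**Lemma A.1** *If $F$ is balanced and $F\le(1-\eta)E_\delta$ for some $\eta>0$, then*

$$e_d(\kappa,\delta)\ge E\,G\{-F(\xi)/E_\delta(\xi)\},$$

*where $\xi$ is centered normal with covariance $\delta(1+\delta)^{-2}I_d$.*

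**Proof** For $m(\xi)=\sum_jb_je^{-i\xi\cdot x_j}$ and $\zeta\in\mathbb R^d$,

$$\int|m(\xi)|^2N(\xi-\zeta)\,d\xi=(4\pi)^{d/2}\,b_\zeta^*\Sigma b_\zeta,\qquad b_\zeta=(b_je^{-i\zeta\cdot x_j})_j.\tag{4}$$

The norm of $b_\zeta$ does not depend on $\zeta$. Any two values of (4) therefore differ by a factor of at most $\kappa$, and so $\int|m|^2F\ge0$.

In (3) we may take $x_0=0$ and $b=1$. We have

$$e^{-|x-x_j|^2-\delta|x|^2}=e^{-\delta|x_j|^2/(1+\delta)}\,e^{-(1+\delta)|x-x_j/(1+\delta)|^2}.$$

So the Fourier transform of $\{z(x)-1\}e^{-\delta|x|^2}$ at $(1+\delta)\xi$ equals $(\pi/\delta)^{d/2}(mE_\delta^{1/2}-\psi)(\xi)$. Here $m$ is as above, with the original nodes $x_j$, and $\psi(\xi)=e^{-(1+\delta)^2|\xi|^2/(4\delta)}$. By Plancherel's theorem the left side of (3) is $\int|mE_\delta^{1/2}-\psi|^2/\int\psi^2$. Pointwise,

$$|mE_\delta^{1/2}-\psi|^2-F|m|^2\ge(E_\delta-F)|m|^2-2E_\delta^{1/2}\psi|m|+\psi^2\ge\psi^2\,G(-F/E_\delta).$$

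Integrating proves the lemma. ∎

**Lemma A.2** *For $\kappa>1$, $\liminf_{\delta\to0}e_1(\kappa,\delta)\ge\varepsilon(\kappa)^2$.*

**Proof** Let $R=2\sqrt{\log(1/q)}$, so that

$$\sum_jN(jR)=\theta_3(q),\qquad\sum_jN(jR+R/2)=\theta_2(q).$$

Fix $0<\eta<1$, put $\theta_\eta=\sum_jE_\eta(jR)$, and fix $\theta\in(1,\theta_\eta)$.

*A completely monotone function.* Set $u=\sinh^2(R\xi/8)$ and

$$\phi(u)=E_\eta(\xi)/N(\xi)=\exp\{-16(1+2\eta)R^{-2}\operatorname{arsinh}^2\sqrt u\}.$$

The derivative

$$\frac d{du}\operatorname{arsinh}^2\sqrt u=\int_0^1\frac{ds}{1+u(1-s^2)}$$

is completely monotone. Hence so is $\phi$, that is, $(-1)^l\phi^{(l)}\ge0$ on $[0,\infty)$ for all $l$.

*Interpolation.* The point $\xi=jR$ corresponds to $u_j=q^{-j}(1-q^j)^2/4$. Let $v_1,\dots,v_{2J}$ be the list $u_1,u_1,\dots,u_J,u_J$, and put $Q_l(u)=\prod_{i\le l}(1-u/v_i)$. Let $H_0$ be the Hermite interpolant of $\phi$ at these points, of degree less than $2J$. Divided differences of $\phi$ of order $l$ have sign $(-1)^l$. Newton's formula and its remainder therefore give

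$$H_0=\sum_{l<2J}\omega_lQ_l\quad\text{with }\omega_l\ge0,\qquad H_0\le\phi\ \text{ on }[0,\infty).$$

In particular $\sum_l\omega_l=H_0(0)\le1$. Define

$$H=H_0-\{H_0(0)+\theta-1\}Q_{2J},\qquad F(\xi)=N(\xi)H(u).$$

Since $Q_{2J}\ge0$, we have $F\le E_\eta$. Also $F(0)=1-\theta$, and $F(jR)=E_\eta(jR)$ for $1\le|j|\le J$.

*Signs.* The polynomial

$$P(u):=-H(-u)=\sum_l\omega_l\{Q_{2J}(-u)-Q_l(-u)\}+(\theta-1)Q_{2J}(-u)$$

has nonnegative coefficients, bounded by those of $\theta Q_{2J}(-u)$. With $y=e^{R\xi/4}$ we have $-u=\{2+(-y)+(-y)^{-1}\}/4$. Thus

$$H(u)=-P(-u)=\sum_k(-1)^{k+1}h_ky^k,\qquad h_k\ge0.$$

Now $N(\xi)y^k=e^{k^2R^2/16}N(\xi-kR/2)$. Hence $F=N*(\mu_+-\mu_-)$, where $\mu_+$ is supported on odd multiples of $R/2$ and $\mu_-$ on even multiples. It follows that

$$\sum_jF(jR)=|\mu_+|\theta_2(q)-|\mu_-|\theta_3(q).$$

So $F$ is balanced as soon as this sum is nonnegative.

*Balance.* For $i<j$ we have $1+u_j/u_i\le q^{-(j-i)}(1+q^{j-i})(1-q^i)^{-2}$. Therefore, for $j>J$,

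$$|F(\pm jR)|\le\theta q^{j^2}\prod_{i<j}(1+u_j/u_i)^2\le Cq^{j^2-j(j-1)}=Cq^j,$$

with $C$ independent of $J$. Consequently $\sum_jF(jR)\to\theta_\eta-\theta>0$ as $J\to\infty$, and $F$ is balanced for large $J$.

Fix such a $J$ and apply Lemma A.1 to $(1-\eta)F$, with $\delta\le\eta$. Bounded convergence gives

$$\liminf_{\delta\to0}e_1(\kappa,\delta)\ge G\{(1-\eta)(\theta-1)\}.$$

Let $\theta\uparrow\theta_\eta$ and then $\eta\downarrow0$. The bound tends to $G\{\theta_3(q^2)-1\}=\varepsilon(\kappa)^2$. ∎

**Lemma A.3** *There is a constant $C_0=C_0(d)$ such that, for all $\kappa\ge1$ and $\delta=1/\{16\log(C_0\kappa)\}$,*

$$e_d(\kappa,\delta)\ge(C_0\kappa)^{-8}/4.$$

*For nodes on a product grid, (3) holds with the constant $e_1(\kappa^{1/d},\delta)$, for any $\delta>0$.*

**Proof** Let $\Phi(r)$ be the average of $e^{r\omega_1}$ over unit vectors $\omega\in\mathbb R^d$. On $[0,\infty)$ this function is increasing, log-convex and at most $e^r$. In particular $\Phi(2r)/\Phi(r)$ is increasing. Since $\Phi(r)\asymp e^r(1+r)^{-(d-1)/2}$, we also have $\Phi(2r)\ge c_1e^r\Phi(r)$ for some $c_1>0$. The average of $N(\xi-\zeta)$ over $|\zeta|=r$ is $e^{-r^2/4}N(\xi)\Phi(r|\xi|/2)$.

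For a constant $C_1\ge3$ chosen below, put $C_0=C_1+1/c_1$ and $R^2=1/\delta$, so that $R\ge4$. Let $A=e^{-R^2/4}/\{4\Phi(R^2/4)\}$ and

$$F(\xi)=AN(\xi)\left\{\Phi(R|\xi|/4)-\frac{\Phi(R^2/4)}{\Phi(R^2/2)}\Phi(R|\xi|/2)-C_1\right\}.$$

Here $|\mu_+|=Ae^{R^2/16}=AC_0\kappa$ and $|\mu_-|\le A(1/c_1+C_1)$, so $F$ is balanced. For $|\xi|\ge R$ we have $F\le0$. For $|\xi|\le R$ we have $F\le N^2/4\le E_\delta/2$. Thus Lemma A.1 applies, and $s=-F/E_\delta\ge-1/2$.

Everywhere,

$$G(s)\ge2\min(s,0)\ge-2Ae^{|\xi|^2/2+R|\xi|/4}.$$

On $|\xi|\le1/R$ we have $s\ge A(C_1-2)$. As $AC_1\le1$, this gives $G(s)\ge A(C_1-2)/2$ there.

The coordinates of $\xi$ have standard deviation at most $1/R\le1/4$. Hence $\Pr(|\xi|\le1/R)\ge c_2$ and $Ee^{|\xi|^2/2+R|\xi|/4}\le C_2$, with constants depending only on $d$. Choose $C_1$ so that $c_2(C_1-2)/2-2C_2\ge1$. Then

$$e_d(\kappa,\delta)\ge A\ge e^{-R^2/2}/4=(C_0\kappa)^{-8}/4.$$

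For a product grid, $\Sigma$ is a Kronecker product, so one factor has condition number at most $\kappa^{1/d}$. On every line parallel to the corresponding axis, $z$ is a univariate $\kappa^{1/d}$-sum. Apply (3) on each line and integrate. ∎

### A.2 A Compactness Lemma

Fix $\kappa$. Let $\mathcal G$ consist of the finite or infinite sums $g(u)=\sum_jb_je^{-|u-u_j|^2}$ whose nodes are $\kappa^{-1/2}$-separated and which satisfy $u_0=0$, $b_0=1$ and $|b_j|\le e^{|u_j|^2/2}$.

**Lemma A.4** *The class $\mathcal G$ is compact under locally uniform convergence. No $g\in\mathcal G$ agrees with a function $\lambda e^{s\cdot u}$, where $\lambda\in\mathbb R$ and $s\in\mathbb R^d$, on a set of positive measure.*

**Proof** For complex $u$, the $j$th term is bounded by $\exp(-|u_j|^2/2+2|u||u_j|+|u|^2)$. The series therefore converge locally uniformly on $\mathbb C^d$, uniformly over $\mathcal G$. A diagonal argument gives compactness.

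An identity $g=\lambda e^{s\cdot u}$ on a set of positive measure would extend to $\mathbb C^d$. At $u=iy$ it reads

$$\sum_jb_je^{-|u_j|^2}e^{2iu_j\cdot y}=\lambda e^{is\cdot y-|y|^2}.$$

Averages over large cubes tend to $b_0=1$ on the left and to $0$ on the right, a contradiction. ∎

Taking $\lambda=0$ shows that $\int_Bg^2$ is bounded away from zero, uniformly over $g\in\mathcal G$ and unit cubes $B$ containing the origin. Center a $\kappa$-sum at the node with the largest coefficient, and divide by that coefficient. For nodes in $\beta\mathcal I$ and $\beta\ge1$, this and (2) give

$$\sup_{\mathbb R^d}|z|^2\le C(\kappa,d)\int_{\beta\mathcal I}z(x)^2\,dx.\tag{5}$$

### A.3 Proofs of Theorems 3.1 and 3.2

Write $w=\log f_0$, so that $D(f_0,f_z)=\min_\gamma\int f_0(z-w-\gamma)^2$.

*Lower bounds.* Fix $\delta$, and suppose that (3) holds with a constant $e\in(0,1]$ for the node sets allowed. Take $z\in\mathcal Z_\kappa(\beta)$ with $D:=D(f_0,f_z)\le D(f_0,1)+1$, and let $\gamma$ be the minimizing constant. By (5), $\sup|z|^2\le C\beta^d(1+\gamma^2)$.

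Let $\mathcal I'$ be a closed cube in the interior of $\mathcal I$. Apply (3) with $x_0=\beta t_0$ and $b=w(t_0)+\gamma$. Multiply by $f_0(t_0)$ and integrate over $t_0\in\mathcal I'$.

The region $|t-t_0|>\beta^{-1/2}$ contributes at most $C\beta^de^{-\delta\beta}(1+\gamma^2)$. On the remaining region, $f_0(t_0)/f_0(t)\to1$ and $w(t_0)-w(t)\to0$ uniformly. Hence, as $\beta\to\infty$,

$$e\int_{\mathcal I'}f_0(w+\gamma)^2\le D+o(1)(1+\gamma^2).$$

This forces $\gamma$ to stay bounded. Letting $\mathcal I'$ increase to $\mathcal I$ yields $\liminf\Delta_\kappa(\beta)\ge e\,D(f_0,1)$. Lemmas A.2 and A.3 now give all the lower bounds.

*Upper bounds.* Let $\Lambda=\{\lambda:k\cdot\lambda\in2\pi\mathbb Z\text{ for all }k\in\Gamma\}$, with cell volume $|\Lambda|$. Put

$$\Theta(\xi)=\sum_{k\in\Gamma}N(\xi+k),\qquad\theta_\Gamma=\sum_{k\in\Gamma}N(k)^2.$$

For nodes in $\Lambda$, the function $m$ in (4) is $\Gamma$-periodic. Fold the integral onto one cell and use Parseval's identity. This shows that the condition number is at most $\max\Theta/\min\Theta$.

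By Poisson summation, the periodic function

$$S(x)=\pi^{-d/2}|\Lambda|\sum_{\lambda\in\Lambda}e^{-|x-\lambda|^2}=\sum_{k\in\Gamma}N(k)e^{ik\cdot x}$$

has mean $1$ and mean square $\theta_\Gamma$. Let $w_0=w-\int f_0w$. Give each node $\lambda\in\Lambda\cap\beta\mathcal I$ the coefficient $\pi^{-d/2}|\Lambda|w_0(\lambda/\beta)/\theta_\Gamma$. The resulting sums are uniformly bounded. They equal $w_0(t)S(\beta t)/\theta_\Gamma+o(1)$, uniformly on compact subsets of the interior of $\mathcal I$. Averaging over periods gives

$$\int f_0(z-w_0)^2\to(1-1/\theta_\Gamma)\,D(f_0,1).$$

For $d=1$ take $\Gamma=R\mathbb Z$, with $R$ as in Lemma A.2. By Poisson summation and Jacobi's triple product, $\Theta$ is largest at $0$ and smallest at $R/2$. So $\max\Theta/\min\Theta=\kappa$ and $\theta_\Gamma=\theta_3(q^2)$. This proves Theorem 3.1.

In general, scale $\Gamma$ so that its shortest vector has length $R\ge1$. Its covering radius is then $\rho R/2$, so

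$$\max\Theta\le C_3,\qquad\min\Theta\ge e^{-\rho^2R^2/16},\qquad\theta_\Gamma-1\le Ce^{-R^2/2}.$$

For large $\kappa$, choose $R$ by

$$C_3\,e^{\rho^2R^2/16}=\kappa.\tag{6}$$

This gives the upper bound of Theorem 3.2. For bounded $\kappa$, use $z=0$ and enlarge $C$. The cubic lattice yields product grids and has $\rho^2=d$. ∎

### A.4 Proof of Theorem 4.1

Suppose $f_{z_l}\to f_0$ in $L_1$, with $z_l\in\mathcal Z_\kappa(\beta_l)$. Then $z_l-\gamma_l\to w$ in measure, for some constants $\gamma_l$. We pass to subsequences freely, and assume that $\beta_l\to\beta_\infty\in[0,\infty]$.

*Case $0<\beta_\infty<\infty$.* By (2) the number of nodes is bounded. We may assume that they converge to distinct points, which still satisfy the bound $\kappa$. The limiting Gaussians and the constant function are linearly independent. So the coefficients and $\gamma_l$ are bounded, since otherwise normalizing them would produce a linear dependence. Their limits give $f_0=f_z$ with $z\in\mathcal Z_\kappa(\beta_\infty)$.

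*Case $\beta_\infty=0$.* By (2) there is eventually a single node $t_l$, and we may assume $t_l\to t_0$. Since $(1-e^{-\beta_l^2|t-t_l|^2})/\beta_l^2\to|t-t_0|^2$ uniformly, the same argument gives the quadratic alternative.

*Case $\beta_\infty=\infty$.* We show that $w$ is constant, so that $f_0=f_z$ with $z=0$. The difficulty is that convergence in measure allows huge coefficients. We handle them by touching with paraboloids, as in the Aleksandrov-Bakelman-Pucci argument (see Caffarelli and Cabré 1995).

Suppose $w$ is not constant. Then, along a subsequence, $|w+\gamma_l|\ge2c_0>0$ on some fixed ball. Drop the index $l$ and use the variable $x$. The set $X=\{x\in\beta\mathcal I:|z(x)|\ge c_0\}$ has measure at least $c\beta^d$.

For $x\in X$, let $x_*$ be a node that maximizes $|a_j|e^{-|x_j-x|^2/2}$, and let $a_*$ be its coefficient. Put

$$y(x)=(x+x_*)/2\in\beta\mathcal I.$$

Adding the optimality inequalities at $x$ and $x'$ gives $(x_*-x_*')\cdot(x-x')\ge0$. Hence $|y(x)-y(x')|\ge|x-x'|/2$.

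A maximal $4$-separated subset of $X$ thus produces at least $c\beta^d$ disjoint open unit balls with centers $y(x)$. All but $O(\beta^{d-1})$ of them lie in $\beta\mathcal I$. On the other hand,

$$\int_{\beta\mathcal I}\min\{|z(x)-\gamma-w(x/\beta)|,1\}\,dx=o(\beta^d).$$

We can therefore select one ball for each $l$, with center $y=y(x)$, such that

$$z(y+u)=b+o(1)\quad\text{in measure on }|u|<1,\tag{7}$$

where $b$ is a constant depending on $l$.

Put $s=x_*-x$ and $u_j=x_j-x_*$. Expanding the squares gives

$$z(y+u)=Me^{s\cdot u}g(u),\qquad M=a_*e^{-|s|^2/4},\qquad g(u)=\sum_j\frac{a_j}{a_*}e^{-s\cdot u_j}e^{-|u-u_j|^2}.$$

The choice of $x_*$ means that $|a_j/a_*|e^{-s\cdot u_j}\le e^{|u_j|^2/2}$, so $g\in\mathcal G$. By (2) it also gives

$$c_0\le|z(x)|\le C|a_*|e^{-|s|^2/2}\le C|M|.$$

We may assume that $g\to g_\infty\in\mathcal G$, that the sign of $b/M$ is constant, and that $s\cdot u\ge0$ on a fixed open subset $U$ of the unit ball. By (7), $(b/M)e^{-s\cdot u}\to g_\infty$ in measure on $U$. Now $g_\infty\ne0$ almost everywhere. So the affine functions $\log|b/M|-s\cdot u$ converge in measure on $U$, and their limit is affine. Thus $g_\infty$ is a multiple of an exponential on $U$, which contradicts Lemma A.4. ∎

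### A.5 Proof of Theorem 4.2

**Part (a).** Take an integer $k>\alpha$. Let $w(t)$ be the $\mathrm{Beta}(k,k)$ distribution function evaluated at $3t_1-1$, and let $f_0=f_w$. Then $w\in C^\alpha$. It equals $0$ for $t_1\le1/3$ and $1$ for $t_1\ge2/3$, and it is at least $c(t_1-1/3)^k$ just beyond $1/3$. Put $r_n=n^{-4\nu}$, or $r_n=n^{-4\nu/d}$ for product grids.

*Bounding the coefficients.* Given $(\tau,\beta,T)$, each coefficient has variance at most $\tau^2n^\nu$. The assumptions on $\tau$ and on the number of nodes imply that $A_n=\{\max|a_t|>n^{2+\nu}\}$ has prior probability at most $e^{-cn^2}$ for large $n$.

Since $\operatorname{Var}Z(t)\le\tau^2$ conditionally, Jensen's inequality gives

$$\int\prod_jf_Z(y_j)\,d\Pi_n\ge e^{-nE\tau^2/2}.$$

The same integral over $A_n$ has $f_0$-expectation at most $(\max f_0)^n\Pi_n(A_n)$. Hence $\Pi_n(A_n\mid\mathbf y)\to0$ in probability.

It remains to exclude, for small $\eta$ and large $n$, any sum $z$ outside $A_n$ with $h(f_z,f_0)\le\eta r_n$. Such a sum satisfies

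$$\int_{\mathcal I}\min\{(z-w-\gamma)^2,1\}\,dt\le C\eta^2r_n^2,\tag{8}$$

where $\gamma=\log\int e^z-\log\int e^w$. We use two facts.

(i) By (2), $|z(t+iy)|\le n^Ce^{\beta^2|y|^2}$. By Cauchy's estimates, on a cube of side $\ell$ the function $z$ is within $r_n^2$ of a polynomial of degree at most $C(\log n+\beta^2\ell^2)$.

(ii) By Markov's inequality for derivatives, a polynomial of degree at most $L$ has modulus at least half its maximum on a fraction $cL^{-2d}$ of any box.

*Case $\beta\le\log^2n$.* Let $P$ approximate $z$ on $\mathcal I$ as in (i), with degree at most $L=\lceil C\log^4n\rceil$. By (8), $|P-w-\gamma|\le2r_n^{1/2}$ outside a set of measure $Cr_n$.

Apply (ii) to $P-\gamma$ on the box $\{t\in\mathcal I:t_1\le1/3+s\}$, where $s=c'L^{-2d}$. For small $c'$, the set provided by (ii) contains a nonexceptional point with $w=0$. Hence $|P-\gamma|\le4r_n^{1/2}$ throughout the box.

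The slab $1/3+s/2\le t_1\le1/3+s$ also contains a nonexceptional point. There, $cs^k\le w\le6r_n^{1/2}$. This is impossible for large $n$, because $1/s$ is only a power of $\log n$.

*Case $\beta>\log^2n$.* On one of the two boxes where $w$ is constant, $b=w+\gamma$ satisfies $|b|\ge1/2$. Also $|b|\le n^C$. Let $B$ be this box in the variable $x$, so that its volume is $\beta^d/3$.

Tile $B$ with unit cubes, apart from a boundary layer of width one. Call a cube bad if $\sup|z-b|>1$ on it. By (i) and (ii), each bad cube contributes at least $c(\log n)^{-2d}$ to $\int_B\min\{(z-b)^2,1\}\,dx$. By (8) there are at most $Cr_n^2\beta^d(\log n)^{2d}$ bad cubes.

Lemma A.3 gives (3) with $\delta\asymp1/\log n$ and a constant at least $cr_n^2$. Since $|z-b|\le n^C$, the part of the integral in (3) with $|x-x_0|>C_4\log n$ is at most $r_n^2/n$, if $C_4$ is large enough.

Consider the points $x_0\in B$ whose distance from the boundary layer and from all bad cubes exceeds $C_4\log n$. For large $n$ they have measure at least $\beta^d/4$. Each satisfies

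$$cr_n^2\le\int_B\min\{(z-b)^2,1\}\,p_\delta(x-x_0)\,dx+r_n^2/n.$$

Integrating over these points contradicts (8) when $\eta$ is small. This proves (a).

**Part (b).** Scale $\Gamma$ by (6) with $\kappa=n^\nu$, so that $R\asymp\sqrt{\log n}$, and let $\Lambda$ be its dual as in Section A.3. Put $\ell_n=(\log n)^{1+d/2}$. Define the prior by

$$\tau=1,\qquad\Pr(\beta=j)\propto e^{-j^d\ell_n}\ \ (j=1,\dots,n),\qquad T=\beta^{-1}\Lambda\cap[-1,2]^d.$$

It obeys the bound $n^\nu$, and $|T|\le C\beta^dR^d$.

*Approximation.* Extend $w=\log f_0$ to a compactly supported $C^\alpha$ function on $\mathbb R^d$. Take an integer $\beta_n\asymp Rn^{1/(2\alpha+d)}$. Let $\chi$ be smooth, supported in the unit ball, and equal to one near zero. Apply to $x\mapsto w(x/\beta_n)$ the Fourier multipliers $\chi(R\xi)$ and $\pi^{-d/2}e^{|\xi|^2/4}\chi(R\xi)$, and call the results $v$ and $\tilde v$.

Both multipliers have kernels that are bounded in $L_1$ uniformly in $n$, so $v$ and $\tilde v$ are uniformly bounded. Moreover $v=\tilde v*e^{-|\cdot|^2}$, and the standard Jackson estimate gives

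$$|v(x)-w(x/\beta_n)|\le C(R/\beta_n)^\alpha.$$

Poisson summation yields

$$|\Lambda|\sum_{\lambda\in\Lambda}\tilde v(\lambda)e^{-|x-\lambda|^2}=\sum_{k\in\Gamma}N(k)e^{ik\cdot x}v(x+ik/2).$$

Since $v$ is bounded and of exponential type $1/R$, we have $|v(x+ik/2)|\le Ce^{|k|/(2R)}$. The terms with $k\ne0$ therefore total at most $Ce^{-R^2/4}\le Cn^{-4\nu/\rho^2}$. Dropping the nodes outside $\beta_n[-1,2]^d$ changes the sum on $\beta_n\mathcal I$ by at most $Ce^{-\beta_n^2/2}$.

We have found coefficients $a^0$ whose sum is within $C\epsilon_n$ of $w$ on $\mathcal I$. They are bounded by $CR^{-d}$, and the row sums of $\Sigma$ are at most $CR^d$. Hence $(a^0)^{\mathrm T}\Sigma a^0\le C\beta_n^d$.

*Prior mass.* Given $\beta=\beta_n$, the coefficients are normal, and their covariance has eigenvalues in $[n^{-\nu},n^\nu]$. Bound their density from below on the cube of half-width $\epsilon_n/|T|$ centered at $a^0$. This gives

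$$\Pi_n\Big(\sup_{\mathcal I}|Z-w|\le C\epsilon_n\Big)\ge\exp(-C\beta_n^d\ell_n)\ge\exp(-Cn\epsilon_n^2).$$

*Sieve.* For any constant $M$, let $\mathcal F_n$ consist of the sums with $\beta^d\ell_n\le Mn\epsilon_n^2$ and $\max|a_t|\le n^{1+\nu}$. Its complement has prior mass at most $e^{-Mn\epsilon_n^2/2}$ for large $n$. Discretizing the coefficients shows that its log covering number in the uniform norm, at radius $\epsilon_n$, is $O(n\epsilon_n^2)$.

For small uniform distances between exponents, the Hellinger distance between the densities is bounded by a multiple of that distance. The Kullback-Leibler divergence and the second moment of the log ratio are bounded by a multiple of its square (van der Vaart and van Zanten 2008, Lemma 3.1).

Theorem 2.1 of Ghosal and van der Vaart (2001) gives contraction at a rate $\epsilon_n\to0$, with $n\epsilon_n^2\to\infty$, under three conditions:

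- the neighborhood on which these last two quantities are at most $\epsilon_n^2$ has prior mass at least $e^{-cn\epsilon_n^2}$;
- the complement of the sieve has prior mass $O(e^{-(c+4)n\epsilon_n^2})$;
- the Hellinger entropy of the sieve at radius $\epsilon_n$ is $O(n\epsilon_n^2)$.

All three hold for a constant multiple of our $\epsilon_n$, once $M$ is large. ∎
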